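# Manifold Two-Sample Tests with Learned Projections: Minimax Rates in Every Projection Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples on a $d$-dimensional manifold can be compared by mapping them into $\mathbb R^k$ and computing a Wasserstein distance. We determine how large this distance must be, under the best $r$-Hölder map, before any test can detect the difference. The upper and lower bounds match up to logarithmic factors for every $k$, every $r>1$ and every smoothness $\alpha\ge0$ of the densities. Apart from the parametric term $n^{-1/2}$, there are three regimes. For $r>2$ and $k\le d/r$, the rate is $n^{-(2\alpha+r)/(4\alpha+d)}$. For $r\le2$ or $k\ge d-d/r$, projecting gains nothing over the full Wasserstein distance. In between, the rate depends on how many near-critical values a smooth map can have. There the upper bound uses a quantitative Sard theorem, and the lower bound uses a random Whitney-type map. The same construction shows exactly when the threshold of the neural network test of Wang, Chen, Zhao, Liao and Xie is minimax optimal in its own metric.

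*Keywords:* Two-sample testing, Projected Wasserstein distance, Minimax lower bounds

## 1 Introduction

A two-sample test decides from two samples of size $n$ whether their distributions $p$ and $q$ agree. In applications such as checking a generative model, the data often lie on a manifold $\mathcal U$ whose dimension $d$ is far below the ambient dimension.

Wang, Chen, Zhao, Liao and Xie [1] analysed tests for such data based on integral probability metrics (IPMs). With critics in the Hölder ball $\mathcal H^r$ of order $r=s+\beta>1$, their threshold has order $n^{-r/d}+n^{-1/2}$. With neural network critics it has order $n^{-r/(2r+d)}$, up to logarithms. They end by proposing to optimize a projection $f:\mathcal U\to\mathbb R^k$ in the statistic $\mathcal W(f_\#p,f_\#q)$, and they ask which $k$ distinguishes best.

When the alternative is unknown, the projection has to be learned. A larger $k$ exposes more of the difference between $p$ and $q$, but makes the search harder. We quantify this trade-off by finding the smallest detectable value of
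$$\mathrm{PW}_k(p,q)=\sup_{f_1,\dots,f_k\in\mathcal H^r}\mathcal W(f_\#p,f_\#q).$$
This distance dominates the Hölder IPM for every $k\ge1$. No low-dimensional structure is imposed on $p-q$.

### 1.1 Summary of main results

For $1\le k\le d$, define
$$\kappa=\frac{(kr-d)_+}{r-1},\qquad d_k=\frac dr+\max\Big\{k,\frac dr\Big\},\qquad \gamma_k=\frac{r(d-\kappa)}{2d-\kappa},$$
$$\varepsilon_n=\begin{cases}n^{-1/2}\vee n^{-\frac{2(\alpha+\gamma_k)}{4\alpha+d}}\vee n^{-\frac{2(\alpha+1)}{4\alpha+d_k}},& d_k<d,\\[2pt] n^{-1/2}\vee n^{-\frac{2(\alpha+1)}{4\alpha+d}},& d_k\ge d.\end{cases}\tag{1}$$

**Theorem (informal version of Theorems 1 and 2).** *For $\alpha$-Hölder densities, the minimax separation in $\mathrm{PW}_k$ is $\varepsilon_n$, up to logarithmic factors.*

| Regime | Rate, apart from $n^{-1/2}$ |
|---|---|
| $r>2$ and $k\le d/r$ | $n^{-(2\alpha+r)/(4\alpha+d)}$ |
| $r>2$ and $d/r<k<d-d/r$ | $n^{-2(\alpha+\gamma_k)/(4\alpha+d)}\vee n^{-2(\alpha+1)/(4\alpha+k+d/r)}$ |
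| $r\le2$ or $k\ge d-d/r$ | $n^{-2(\alpha+1)/(4\alpha+d)}$ |

**Projection Dimension.** All dimensions up to $d/r$ cost the same as one dimension, and all dimensions from $d-d/r$ on cost the same as $d$. For example, take $d=12$ and $\alpha=r=3$. The exponent of $1/n$ is $3/8$ for $k\le4$, then $11/30$, $5/14$, $9/26$ for $k=5,6,7$, and $1/3$ for $k\ge8$. The guarantee in [1] has exponent $1/4$, for the weaker Hölder IPM.

**The Rate $n^{-r/d}$.** For $k\le d/r$, the critics of $\mathrm{PW}_k$ have the same order of metric entropy as $\mathcal H^r$. The argument of [1] therefore gives the same threshold for both. If also $2\le r\le d/2$ and the densities are only bounded, then $\varepsilon_n=n^{-r/d}$. No test can then improve on that threshold by more than logarithms.

**NN IPM Test.** For separation in the neural network IPM of [1], the threshold $n^{-r/(2r+d)}$ is minimax optimal up to logarithms exactly when $\alpha\le r/2$ (Theorem 3).

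### 1.2 Related work

Minimax testing of smooth densities goes back to Ingster [2]; see [3] for manifolds. The closest result is that of Tang and Yang [4]. For critics of smoothness $\gamma$ on Euclidean domains, they obtain the rate $n^{-2(\alpha+\gamma)/(4\alpha+d)}\vee n^{-1/2}$. Our first regime thus says that composing an $r$-smooth critic with a Lipschitz function halves its effective smoothness. Rates for the full Wasserstein distance appear in [5, 6].

Linear projections are studied by Niles-Weed and Rigollet [7] and by Hu and Lin [8]. Wang, Gao and Xie [9] introduced nonlinear projections from a reproducing kernel Hilbert space. For $k=1$ and a bounded kernel, Wang, Boedihardjo and Xie [10] prove the rate $n^{-1/2}$. Estimation of composite functions is treated in [11]. None of these works gives the rates (1) for nonlinear projections.

Several of our tools have precedents. The split-sample witness follows [12], and the rate in Lemma 1 is that of high-confidence identity testing [13]. Hiding a signal along an unpredictable path is the idea of [14], and Lemma 4 is a tree version of Khas'minskii's lemma. Lemma 2 is due to Yomdin [15]. The offsets in Section 5.1 adapt Whitney's construction of smooth functions with many critical values [16].

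### 1.3 Roadmap and notations

Section 2 fixes the setting and Section 3 states the results. Sections 4–6 prove them, and Section 7 lists what remains open.

Constants $c,C>0$ may depend on the manifold and on all fixed parameters, but not on $n$. We write $A\lessapprox B$ for $A\le C(\log n)^CB$, and we take $n$ large throughout. Inner products and $L^p$ norms on a cube refer to Lebesgue measure, and $|E|$ is the volume of a set $E$ in the cube.

## 2 Preliminaries

### 2.1 Low-dimensional manifold

Let $\mathcal U\subset\mathbb R^D$ be a compact smooth $d$-dimensional manifold without boundary, with normalized volume $\nu$. Fix a finite atlas whose charts map onto $(0,1)^d$ and extend to charts on neighbourhoods of the closures of their domains. Fix also a subordinate smooth partition of unity.

For $t=m+b$ with $m\in\{0,1,\dots\}$ and $b\in(0,1]$, the $C^t$ norm is the maximum, over charts, of the sup norms of the derivatives of order at most $m$ and the $b$-Hölder constants of those of order $m$. The class $\mathcal H^r$ is the unit ball of $C^r$.

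For fixed $\Lambda>1$, let $\mathcal P_\alpha$ consist of the distributions whose $\nu$-densities have $C^\alpha$ norm at most $\Lambda$. For $\alpha=0$ this means only that the density is bounded by $\Lambda$. The setting of [1] is $\alpha=r$.

### 2.2 Discrepancy between distributions

The IPM of a class $\mathcal F$ is $d_{\mathcal F}(p,q)=\sup_{F\in\mathcal F}\int F\,\mathrm d(p-q)$. We write $\mathcal W$ for the 1-Wasserstein distance. By Kantorovich duality, $\mathrm{PW}_k$ is the IPM of
$$\{g\circ f:\ f\in(\mathcal H^r)^k,\ g\text{ is 1-Lipschitz},\ g(0)=0\}.$$
It is nondecreasing in $k$. For $k>d$ the rate equals that for $k=d$, because the upper bound in that regime uses only that $g\circ f$ is Lipschitz.

## 3 Main results

**Assumption 1.** The samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$ are independent, with $p,q\in\mathcal P_\alpha$. The parameters satisfy $\alpha\ge0$, $r=s+\beta>1$ and $1\le k\le d$.

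### 3.1 A two-step test

The test runs in each chart and rejects if any component rejects. Fix a chart $\phi$ with partition function $\rho$. Let $u$ be the Lebesgue density of $\phi_\#(\rho\cdot(p-q))$, so that $\|u\|_{C^\alpha}\le C$.

Split the indices into two halves. For $b=1,2$ and a function $w$ on the cube, let $\hat u_b[w]$ be the average over half $b$ of
$$\rho(x_j)w(\phi(x_j))-\rho(y_j)w(\phi(y_j)).$$
By Bernstein's inequality there is a constant $C_0$ such that, with probability at least $1-2e^{-t}$,
$$|\hat u_b[w]-\langle u,w\rangle|\le \mathrm{dev}(w,t):=C_0\big(\|w\|_2\sqrt{t/n}+\|w\|_\infty t/n\big).\tag{2}$$

A *dictionary* is a list $\mathcal D=(\varphi_i)$ of at most $n^C$ functions with $\sum_i|\varphi_i|\le1$; zero functions are discarded. Put
$$\|u\|_{\mathcal D}=\sum_i|\langle u,\varphi_i\rangle|,\qquad N_{\mathcal D}=\sum_i\|\varphi_i\|_\infty,$$
$$w_i=\|\varphi_i\|_1+\frac{\|\varphi_i\|_\infty}{N_{\mathcal D}},\qquad \hat v_{\mathcal D}=\sum_i\frac{\hat u_1[\varphi_i]}{w_i}\varphi_i.$$
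For a finite family $\mathfrak F$ of dictionaries, let $M_{\mathfrak F}=\log(n\cdot\#\mathfrak F)$. The *scan* of $\mathfrak F$ rejects if $\hat u_2[\hat v_{\mathcal D}]>\mathrm{dev}(\hat v_{\mathcal D},2M_{\mathfrak F})$ for some $\mathcal D\in\mathfrak F$.

Let $\mathcal S$ be the set of powers of two in $[n^{-3},1]$. For $\ell\in\mathcal S$, let $\Pi_\ell$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil$ on each dyadic cube $I$ of side $\ell$. It satisfies
$$\|u-\Pi_\ell u\|_\infty\le C\ell^\alpha,\qquad |\Pi_\ell\mathbf 1_E|\le C_\Pi|E\cap I|/|I|\ \text{ on }I.\tag{3}$$

**Step (I): Local Moments.** For each $\ell\in\mathcal S$, scan the single dictionary formed by the tensor Legendre bases of these polynomial spaces on all the cubes $I$. Each function is scaled to a small constant sup norm.

**Step (II): Projections.** Let $\mathcal N_h$ be a sup-norm $h$-net of the maps $(0,1)^d\to\mathbb R^k$ with coordinates in the unit ball of $C^r$, chosen within that class. By the Kolmogorov–Tikhomirov bound, we may take $\log\#\mathcal N_h\le Ch^{-d/r}$. Write $[\cdot]_h$ for rounding down to $h\mathbb Z^k$.

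Each pair $f\in\mathcal N_h$, $\tilde f\in\mathcal N_{2h}$ with $\|f-\tilde f\|_\infty\le3h$ partitions the cube into the level sets of $([f]_h,[\tilde f]_{2h})$. Let $\mathfrak P_h$ be the family of these partitions. For each $h\in\mathcal S$:

- scan the dictionaries $(\mathbf 1_E)_{E\in\mathcal C}$, for $\mathcal C\in\mathfrak P_h$;
- for each $\ell\in\mathcal S\cap[h,h^{1/r}]$, scan the smoothed dictionaries $(\Pi_\ell\mathbf 1_E/C_\Pi)_{E\in\mathcal C}$, for $\mathcal C\in\mathfrak P_h$.

Call the resulting test $\mathcal T_{\mathrm{Proj}}$.

**Theorem 1 (Test Properties of $\mathcal T_{\mathrm{Proj}}$).** *Under Assumption 1, there is a constant $C$ such that:*

- *Risk: the type-I risk is at most $C\log^2n/n$.*
- *Power: the power tends to one, uniformly over pairs with $\mathrm{PW}_k(p,q)\ge\varepsilon_n\log^Cn$.*

### 3.2 A matching lower bound

**Theorem 2 (Lower Bound).** *Under Assumption 1, there is a constant $C$ with the following property. Let any test have type-I risk at most $\eta$ at $p=q=\nu$. Then its power is at most $\eta+o(1)$ at some pair $(p,\nu)$ with $p\in\mathcal P_\alpha$ and $\mathrm{PW}_k(p,\nu)\ge\varepsilon_n/\log^Cn$.*

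The bound therefore holds even when the manifold and one distribution are known.

### 3.3 Consequence for the NN IPM test

Let $\mathcal F_{\mathrm{NN}}$ be the ReLU class of [1, Theorem 3]. Its networks have bounded weights, outputs in $[-1,1]$, depth $O(\log n)$, width $O(n^{d/(2r+d)})$ and $O(n^{d/(2r+d)}\log n)$ nonzero parameters. We fix $D$ and take the implied constants sufficiently large.

**Theorem 3 (Minimax Rate in the NN IPM).** *Put $\varepsilon_n^{\mathrm{NN}}=\min\{n^{-r/(2r+d)},\,n^{-2\alpha/(4\alpha+d)}\}$. Under Assumption 1, some test has vanishing risks at separation $d_{\mathcal F_{\mathrm{NN}}}\ge\varepsilon_n^{\mathrm{NN}}\log^Cn$. Theorem 2 holds with $d_{\mathcal F_{\mathrm{NN}}}$ and $\varepsilon^{\mathrm{NN}}_n$ in place of $\mathrm{PW}_k$ and $\varepsilon_n$.*

## 4 Proof of Theorem 1

Both bounds use a resolution $h$ for the projection and a wavelength $\ell$ for the densities. For $h\le\ell\le h^{1/r}$, set
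$$L=h^{1/r},\qquad R=(h/\ell)^{1/(r-1)},\qquad M=L^{-d},\qquad N=M(L/\ell)^\kappa.$$
Then $\ell\le L\le R\le1$ and $(R/L)^{r-1}=L/\ell$. Direct computation gives
$$MN=h^{-(d_k-\kappa)}\ell^{-\kappa},\qquad \gamma_k(d_k-\kappa)=d-\kappa,\tag{4}$$
$$N=\ell^{-k}R^{k-d}\quad\text{if }kr\ge d.\tag{5}$$

### 4.1 Testing performance of a scan

**Lemma 1.** *The scan of $\mathfrak F$ has type-I risk at most $2/n$. Its power tends to one uniformly if some $\mathcal D\in\mathfrak F$ satisfies*
$$\|u\|_{\mathcal D}\ge\Delta\log n,\qquad\text{where }\Delta^2=\big(M_{\mathfrak F}+\sqrt{M_{\mathfrak F}N_{\mathcal D}}\big)/n.$$

*Proof.* For the first claim, condition on the first half and apply (2) with a union bound.

For the second, consider the kernel $K(x,y)=\sum_i\varphi_i(x)\varphi_i(y)/w_i$. It is positive semidefinite, with $|K|\le N_{\mathcal D}$ and $\int|K(x,y)|\,\mathrm dy\le1$. Hence its operator norm is at most one, and $\|K(x,\cdot)\|_2^2\le N_{\mathcal D}$. Put $\mathcal E=\langle u,Ku\rangle$. Since $\sum_iw_i\le2$, the Cauchy–Schwarz inequality gives
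$$\Delta^2\log^2n\le\|u\|_{\mathcal D}^2\le2\mathcal E\le C.$$

Write $\hat v=\hat v_{\mathcal D}$. The variable $\langle u,\hat v\rangle=\hat u_1[Ku]$ has mean $\mathcal E$ and variance at most $C\mathcal E/n$. As $n\mathcal E\to\infty$, it exceeds $\mathcal E/2$ with probability tending to one. Also $\mathbb E\|\hat v\|_2^2\le\mathcal E+CN_{\mathcal D}/n$.

Each $\varphi_i/w_i$ has $L^1$ norm at most one and sup norm at most $N_{\mathcal D}$. By (2) and a union bound, with probability tending to one,
$$\|\hat v\|_\infty\le\max_i|\hat u_1[\varphi_i/w_i]|\le C(1+N_{\mathcal D}\log n/n).$$
Therefore
$$\mathrm{dev}(\hat v,2M_{\mathfrak F})=O_P\big(\sqrt{\mathcal E}\Delta+\Delta^2+\Delta^4\log n\big)=O_P(\mathcal E/\log n).$$
By (2) for the second half, the scan rejects with probability tending to one. ∎

### 4.2 Counting the cells that survive smoothing

A map $f$ can have order $h^{-k}$ cells. Where its gradient greatly exceeds $h/\ell$, the cells are thin and $\Pi_\ell$ damps them. The remaining cells correspond to near-critical values, which the following result counts.

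**Lemma 2 (Yomdin [15]).** *Let $P:\mathbb R^d\to\mathbb R^k$, with $k\le d$, be a polynomial map of degree at most $s$. Let $\mu_1(x)\ge\dots\ge\mu_k(x)$ be the singular values of its derivative. For $\lambda_1\ge\dots\ge\lambda_k>0$ and a cube $B$ of side at most $R$, the set*
$$P\big(\{x\in B:\mu_j(x)\le\lambda_j\text{ for all }j\}\big)$$
*can be covered by $C(d,k,s)\sum_{i=0}^k\lambda_1\cdots\lambda_i(R/t)^i$ balls of radius $t$.*

**Lemma 3.** *Let $kr\ge d$, let $h,\ell\in\mathcal S$ satisfy $h\le\ell\le h^{1/r}$, and let $f\in\mathcal N_h$. With $E$ ranging over the level sets of $[f]_h$, and $I$ over the dyadic cubes of side $\ell$,*
$$\sum_E\max_I\frac{|E\cap I|}{|I|}\lessapprox N.$$

*Proof.* Split the unit cube into $O(R^{-d})$ dyadic cubes $B$ with side in $(R/2,R]$. By (5), it suffices to show that the sum with the maximum restricted to $I\subset B$ is $\lessapprox(R/\ell)^k$.

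Put $a=h/\ell=R^{r-1}$. The degree-$s$ Taylor polynomial $P$ of $f$ on $B$ satisfies $|f-P|\le CaR$ and $|\nabla(f-P)|\le Ca$. Hence $P(E\cap I)$ has diameter at most $Ch$. Define
$$J_P(x)=\prod_{j=1}^k\max\{1,\mu_j(x)/a\}.$$
This is at most the sum of $a^{-i}|m(x)|$ over all $i\times i$ minors $m$ of $\nabla P$, for $0\le i\le k$.

For one such minor, fix the other $d-i$ variables and keep the corresponding $i$ coordinates of $P$. By Bézout's theorem, each value of the resulting map has at most $s^i$ nondegenerate preimages. The area formula and Fubini's theorem give $\int_{E\cap I}|m|\le Ch^i\ell^{d-i}$. Consequently,
$$\int_{E\cap I}J_P\le C\ell^d.$$
Every $E$ with a nonzero contribution thus contains a point $x_E\in B$ such that $\max_{I\subset B}|E\cap I|/|I|\le C/J_P(x_E)$.

Group the sets $E$ according to the numbers $\lambda_j$ obtained by rounding $\mu_j(x_E)$ up to $\{a,2a,4a,\dots\}$. There are $O(\log^kn)$ groups. Fix one, and put $\Theta=\prod_j(\lambda_j/a)$. Each of its members contributes at most $C/\Theta$.

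By Lemma 2 with $t=aR$, the points $f(x_E)$ of this group lie in $C\Theta$ balls of radius $CaR$. They belong to different cells of the $h$-grid, so there are at most $C\Theta(aR/h)^k$ of them. The group therefore contributes at most $C(R/\ell)^k$. ∎

### 4.3 Proof of Theorem 1

There are $O(\log^2n)$ scans, so Lemma 1 gives the type-I bound.

For the power, suppose that no dictionary in any chart meets the condition of Lemma 1. It suffices to show that $|\langle u,F\rangle|\lessapprox\varepsilon_n$ in each chart, for every critic $F=g\circ f$.

Put $\ell_0=n^{-2/(4\alpha+d)}$. Wavelengths are rounded down to $\mathcal S$ where needed. Step (I) gives
$$\|\Pi_\ell u\|_1\lessapprox n^{-1/2}\ell^{-d/4},\qquad\text{and hence}\qquad\|u\|_1\lessapprox\ell_0^\alpha.\tag{6}$$

**The case $d_k\ge d$.** Since $F$ is Lipschitz, $\|F-\Pi_\ell F\|_\infty\le C\ell$. Expand
$$\langle u,F\rangle=\langle\Pi_1u,F\rangle+\sum_{\ell_0\le\ell<1}\langle\Pi_\ell u,(\Pi_\ell-\Pi_{2\ell})F\rangle+\langle u-\Pi_{\ell_0}u,F-\Pi_{\ell_0}F\rangle.$$
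By (3) and (6), its absolute value is $\lessapprox n^{-1/2}\vee\ell_0^{\alpha+1}=\varepsilon_n$.

**The case $d_k<d$.** Choose $f_h\in\mathcal N_h$ within $h$ of $f$. Put $F_h=g([f_h]_h)$ for $h\in\mathcal S$, and $F_2=0$. The difference $F_h-F_{2h}$ is bounded by $Ch$ and is constant on the cells of a partition in $\mathfrak P_h$. Hence
$$|\langle u,F\rangle|\le Cn^{-3}+C\sum_{h\in\mathcal S}hV_h,\qquad V_h=\max_{\mathcal C\in\mathfrak P_h}\sum_{E\in\mathcal C}\Big|\int_Eu\Big|.$$

Every family in Step (II) has $M_{\mathfrak F}\lessapprox M$. Its partitions split each level set of $[f_h]_h$ into at most $C$ cells. The unsmoothed dictionaries have $N_{\mathcal D}\le Ch^{-k}$, so
$$V_h\lessapprox n^{-1/2}h^{-d_k/4}.\tag{7}$$
If $\kappa>0$, the smoothed dictionaries have $N_{\mathcal D}\lessapprox N$ by (3) and Lemma 3. Smoothing changes the sum over cells by at most $\|u-\Pi_\ell u\|_1$. Thus
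$$V_h\lessapprox\ell^\alpha+n^{-1/2}(MN)^{1/4}\qquad(h\le\ell\le h^{1/r}).\tag{8}$$
If $\kappa=0$, then (8) follows directly from (7).

Put $h_0=\ell_0^{\gamma_k}$ and $h_1=n^{-2/(4\alpha+d_k)}$. By (4), $\gamma_k>1$ and $\gamma_kd_k\ge d$, so $h_0\le h_1$. Also $\gamma_k\le r/2$. Both pairs $(h,\ell)=(h_0,\ell_0)$ and $(h_1,h_1)$ satisfy
$$h\le\ell\le h^{1/r},\qquad n^2\ell^{4\alpha}=MN.\tag{9}$$
Their values of $h\ell^\alpha$ are the second and third terms in (1). We now bound $hV_h$ in three ranges.

- For $h\le h_0$, (6) gives $hV_h\lessapprox h_0\ell_0^\alpha$.
- For $h\ge h_1$, (7) gives $hV_h\lessapprox n^{-1/2}\vee h_1^{\alpha+1}$.
- For $h=h_0^{1-t}h_1^t$ with $0<t<1$, take $\ell=\ell_0^{1-t}h_1^t$. The conditions (9) are linear in $(\log h,\log\ell)$, so they still hold. Then (8) gives $hV_h\lessapprox h\ell^\alpha\le\varepsilon_n$.

Summing over $h$ completes the proof. ∎

When $\kappa=0$, the three terms in (1) are the values of $n^{-1/2}h^{1-d/(2r)}$ at $h=1,h_0,h_1$. The third is then redundant, which gives the first row of the table.

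## 5 Proof of Theorem 2

**Proposition 1.** *Suppose that $n^{-C}\le h\le\ell=o(h^{1/r})$, that $0<\delta_0\le\ell^\alpha$, and that*
$$n^2\delta_0^4\le\min\{\ell^{-d},MN\}.\tag{10}$$
*Then there is a random $p\in\mathcal P_\alpha$ such that $\mathrm{PW}_k(p,\nu)\gtrapprox h\delta_0$ for every realization, and $\chi^2(\mathbb E\,p^{\otimes n},\nu^{\otimes n})\to0$.*

*Proof of Theorem 2.* Apply the proposition with $\delta_0=\ell^\alpha$. If $d_k<d$, use the pairs $(h_0,\ell_0)$ and $(h_1,h_1)$. If $d_k\ge d$, use $(\ell_0,\ell_0)$. In each case (10) follows from (4).

For the term $n^{-1/2}$, take the density $1+F/(\sqrt n\log n)$, where $F\in\mathcal H^r$ is a fixed nonzero smooth function of mean zero.

In every case the $\chi^2$ divergence tends to zero, so the average power is at most $\eta+o(1)$. ∎

The proof of Proposition 1 treats two cases together.

- **Case A:** $n^2\delta_0^4\le M^2$. One projection coordinate suffices. We reset $k=1$, $\kappa=0$ and $N=M$, and put $d^*=d$.
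- **Case B:** $n^2\delta_0^4>M^2$. Then $\kappa>0$, so $kr>d$. We put $d^*=d-k$.

In both cases $d-d^*\ge\kappa$. Set $\delta=\delta_0/\log^{C_1}n$, with $C_1$ a large constant.

### 5.1 Construction of the alternatives

**A tree of cubes.** To *shrink* a cube means to contract it about its centre by the factor $1-1/\log n$. The root is the shrunk unit cube. The children of a node are its $2^d$ subcubes of half the side, each shrunk. Stop at level $J=\lceil\log_2(1/L)\rceil+1$. Since $J=O(\log n)$, the nodes at level $j$ have side $t_j\asymp2^{-j}$.

Call the nodes at level $j_0=\lceil\log_2(1/R)\rceil<J$ *blocks*, and call the leaves *patches*.

A node $Q$ at level $j$ has a centre $x_Q$ and a smooth cutoff $0\le\chi_Q\le1$. The cutoff equals one on $Q$ and is supported inside the unshrunk cube. Its $m$-th derivatives are $O((\log n/t_j)^m)$. Cutoffs at the same level have disjoint supports.

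**A random phase.** Let $\pi$ be the projection onto the first $k$ coordinates. At each node of level $j\in[j_0,J)$, place an independent $k\times d$ matrix $Z_Q$. Its entries are independent and uniform on $[-\theta_j,\theta_j]$, where
$$\theta_j=(t_j/R)^{r-1}/\log^2n.$$
At each node of level $j\le j_0$, place a deterministic vector $v_Q\in\mathbb R^k$ with $|v_Q|_\infty\le R(t_j/R)^r$, chosen below. Define
$$\Phi(x)=\sum_{\operatorname{level}(Q)\le j_0}\chi_Q(x)v_Q+\sum_{\text{blocks }B}\chi_B(x)\,\pi(x-x_B)+\sum_{j_0\le\operatorname{level}(Q)<J}\chi_Q(x)Z_Q(x-x_Q).$$

On a block $B$, the map $\Phi$ equals $\bar v_B+\pi(x-x_B)$ plus a remainder, where $\bar v_B=\sum_{Q\supseteq B}v_Q$. The remainder has size $O(R)$ and Lipschitz constant $O(1/\log n)$.

On the support of a patch cutoff, $\Phi$ is affine. Its linear part is $A=\pi+\sum Z_Q$, where the sum is over the ancestors of the patch that carry matrices.

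**Separating the blocks.** In Case A, take all $v_Q=0$ and call every block *good*.

In Case B, first draw the $v_Q$ independently and uniformly from their allowed cubes. If the ancestors of $B$ and $B'$ first differ at level $j$, then for any fixed $C_2$,
$$\Pr\{|\bar v_B-\bar v_{B'}|\le C_2R\}\le C(R/t_j)^{kr}.$$
For a given $B$ there are at most $C(t_j/R)^d$ such blocks $B'$. Since $kr>d$, the expected number of blocks that are this close to $B$ is bounded.

Fix a realization in which the closeness graph has bounded average degree. It has an independent set containing a fixed fraction of the blocks. Call these blocks good. For $C_2$ large, their images under $\Phi$ are more than $R$ apart, whatever the matrices are.

**The density.** Let $\sigma_Q$ and $\xi_z$, for $z\in\mathbb Z^k$, be independent uniform signs. Put $\zeta=\sum_Q\sigma_Q\chi_Q$, where the sum is over the patches in good blocks. Let $\psi=\partial_1^d\psi_0$ for a fixed nonzero $\psi_0\in C_c^\infty((0,1)^k)$. Define
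$$\Gamma(y)=\begin{cases}\sin(2\pi y)&\text{in Case A},\\ \sum_z\xi_z\psi(y-z)&\text{in Case B},\end{cases}\qquad\qquad u=\delta\,\zeta\,\Gamma(\Phi/\ell).$$

Choose a smooth chart whose image contains $[0,2]\times[0,1]^{d-1}$ and in which $\nu$ is a constant multiple of Lebesgue measure. Such a chart is obtained by integrating the volume density in one coordinate and rescaling. Give $p$ the $\nu$-density $1+u$ on the first unit cube, $1-u(\cdot-e_1)$ on the second, and $1$ elsewhere.

The $m$-th derivatives of $u$ are $O(\delta(\log n/\ell)^m)$. For $C_1$ large, $\|u\|_{C^\alpha}=o(1)$, so $p\in\mathcal P_\alpha$.

### 5.2 Separation from the null

For a small constant $\tau>0$, put
$$f^0=(h/\ell)\Phi,\qquad f^1=f^0+\tau h\zeta e_1,$$
and extend both by zero outside the first cube. Recall that $h/\ell=R^{r-1}$ and $h=L^r$. The level-$j$ terms of these maps therefore have $m$-th derivatives $O(t_j^{r-m}\log^mn)$. Interpolating and summing over the levels shows that both maps have $C^r$ norm $O(\log^{s+2}n)$.

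In both cases $\Gamma=\partial_1\Gamma^*$ for a function $\Gamma^*$ with bounded first and second derivatives. Taylor's formula gives
$$\int\big[\Gamma^*(f^1/h)-\Gamma^*(f^0/h)\big]\,\mathrm d(p-\nu)\ge c\tau\delta\Big(\int\zeta^2\,\Gamma^2(\Phi/\ell)-C\tau\Big).\tag{11}$$

The function $\Gamma^2$ is periodic, nonzero and independent of the signs. Moreover $\ell=o(L)$, $A=\pi+o(1)$, and the good patches have total volume at least $c$. Hence the integral on the right of (11) is at least $c$. For $\tau$ small, the left side is at least $c\delta$.

The function $y\mapsto h\Gamma^*(y/h)$ is $C$-Lipschitz. So at least one $i\in\{0,1\}$ satisfies $\mathcal W(f^i_\#p,f^i_\#\nu)\ge ch\delta$. Dividing $f^i$ by $C\log^{s+2}n$ gives $\mathrm{PW}_k(p,\nu)\gtrapprox h\delta_0$.

### 5.3 Averaging over the signs

Let primes denote an independent copy of the signs and matrices. For a constant $c_0>0$,
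$$1+\chi^2=\mathbb E\big(1+c_0\langle u,u'\rangle\big)^n\le\mathbb E\exp\big(c_0n\langle u,u'\rangle\big).$$
For each good patch $Q$, define a scalar in Case A and a matrix in Case B:
$$H_Q=c_0n\delta^2\!\int\!\chi_Q^2\,\Gamma(\Phi/\ell)\,\Gamma(\Phi'/\ell),\qquad H_Q(z,z')=c_0n\delta^2\!\int\!\chi_Q^2\,\psi(\Phi/\ell-z)\,\psi(\Phi'/\ell-z').$$
Put $X_Q=\|H_Q\|_F^2$, and $X_Q=0$ for the other patches. We claim that
$$X_Q\le Cn^2\delta^4L^{2d}(\ell/L)^{d-d^*},\qquad 1+\chi^2\le\mathbb E\exp\Big(2\sum_QX_Q\Big).\tag{12}$$
In Case A, the first bound is immediate, and the second follows from $\cosh x\le e^{x^2/2}$.

In Case B, let $E_z$ be the set of points of good blocks at which $\Phi/\ell\in z+(0,1)^k$. It lies in a single block. Any two of its points satisfy $|\pi(x-y)|\le C\ell+|\pi^\perp(x-y)|$, where $\pi^\perp$ keeps the last $d-k$ coordinates. Therefore:

1. $|E_z|\le C\ell^kR^{d-k}=C/N$.
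2. $E_z$ has volume at most $C\ell^kL^{d-k}$ in the support of any patch cutoff.
3. $E_z$ meets at most $T=C(R/L)^{d-k}$ of these supports.

The functions $\chi_Q\psi(\Phi/\ell-z)$ are orthogonal in $z$. Bessel's inequality and property 2 give the first bound in (12).

For a vector $\sigma$ of independent uniform signs and a positive semidefinite matrix $G$ with $\|G\|_{\mathrm{op}}\le1/4$,
$$\mathbb Ee^{\sigma^{\mathsf T}G\sigma}\le\det(I-2G)^{-1/2}\le e^{2\operatorname{tr}G}.\tag{13}$$
To see the first inequality, write $e^{\sigma^{\mathsf T}G\sigma}$ as a Gaussian moment generating function and use $\cosh x\le e^{x^2/2}$.

Now $c_0n\langle u,u'\rangle=\xi^{\mathsf T}H\xi'$, where $H=\sum_Q\sigma_Q\sigma'_QH_Q$. Property 1 and the Cauchy–Schwarz inequality give $\|H\|_{\mathrm{op}}\le Cn\delta^2/N$. This is $o(1)$ by (10), since $M\le N$. Averaging over $\xi$ and then applying (13) to $\xi'$ yields
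$$\mathbb E_{\xi,\xi'}e^{\xi^{\mathsf T}H\xi'}\le e^{\|H\|_F^2}.$$

Next, $\|H\|_F^2$ is a quadratic form in the signs $\sigma_Q\sigma_Q'$. Its matrix $G$ is the Gram matrix of the $H_Q$, with trace $\sum_QX_Q$. By property 3, each entry $(z,z')$ is nonzero in at most $T$ of the $H_Q$. Hence
$$\|G\|_{\mathrm{op}}\le T\max_QX_Q\le Cn^2\delta^4/(MN)=o(1).$$
A second application of (13) proves (12).

### 5.4 Averaging over the phase

The next lemma reduces the exponential moment in (12) to conditional first moments.

**Lemma 4.** *Attach independent random elements to the nodes of a $2^d$-ary tree of depth $J$. Let each leaf carry a nonnegative function of the elements at its strict ancestors. For a node $Q$, let $\Sigma_Q$ be the sum of these functions over the leaves of its subtree. Let $m_Q$ be the conditional mean of $\Sigma_Q$ given the elements at the strict ancestors of $Q$. If $m_Q\le\vartheta\le2^{-d-2}/(J+1)$ almost surely for all $Q$, then $\mathbb Ee^{\Sigma_{\mathrm{root}}}\le1+2\vartheta$.*

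*Proof.* Put $b_i=\exp(2^{d+1}(i+1)\vartheta)$, so that $b_i<2$ for $i\le J$. We show by induction that, at height $i$, the conditional mean of $e^{\Sigma_Q}$ is at most $1+b_im_Q$. At a leaf this follows from $e^x\le1+xe^x$.

At height $i+1$, condition also on the element at $Q$. The subtrees of its children $Q'$ are then independent. Since $b_i\sum_{Q'}m_{Q'}\le2^{d+1}\vartheta$,
$$\prod_{Q'}(1+b_im_{Q'})\le\exp\Big(b_i\sum_{Q'}m_{Q'}\Big)\le1+b_{i+1}\sum_{Q'}m_{Q'}.$$
Averaging over the element at $Q$ completes the induction. ∎

Fix $\Phi'$, a good patch $Q$ and a level $j\in[j_0,J)$. Let $\mathbb E_j$ average over the matrix at the level-$j$ ancestor of $Q$, with all other matrices fixed. We claim that
$$\mathbb E_jX_Q\le Cn^2\delta^4\ell^dL^d\theta_j^{-d^*}.\tag{14}$$

In Case A, put $w=\chi_Q^2\Gamma(\Phi'/\ell)$, and let $\hat w$ be its Fourier transform. Whatever the constant term of $\Phi$ on the patch, $X_Q\le Cn^2\delta^4|\hat w(A^{\mathsf T}/\ell)|^2$. The vector $A^{\mathsf T}$ has density at most $\theta_j^{-d}$, and $\|w\|_2^2\le CL^d$. Plancherel's theorem gives (14).

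In Case B, put $w_{z'}=\chi_Q^2\psi(\Phi'/\ell-z')$ and $F_{z'}(y)=\int w_{z'}\,\psi(\Phi/\ell-y)$. The Sobolev inequality on unit cubes gives
$$\sum_zF_{z'}(z)^2\le C\|F_{z'}\|_{H^k}^2\le C\int_{\mathbb R^k}(1+|\omega|)^{2k}\,|\hat\psi(\omega)|^2\,|\hat w_{z'}(A^{\mathsf T}\omega/\ell)|^2\,\mathrm d\omega.$$
Since $\hat\psi$ is a Schwartz function vanishing to order $d$ at zero,
$$(1+|\omega|)^{2k}|\hat\psi(\omega)|^2\le C|\omega|_\infty^{d-k}.$$

Write $A=[A_1\ A_2]$, where the $k\times k$ part $A_1$ is within $o(1)$ of the identity. Given $A_1$, the vector $A_2^{\mathsf T}\omega$ has density at most $(\theta_j|\omega|_\infty)^{-(d-k)}$. A change of variables and Plancherel's theorem yield
$$\mathbb E_j\sum_zF_{z'}(z)^2\le C\theta_j^{-(d-k)}\ell^d\|w_{z'}\|_2^2.$$
Since $\sum_{z'}\|w_{z'}\|_2^2\le CL^d$, this proves (14).

Apply Lemma 4 with leaf functions $2X_Q$. A node at level $j$ has $O((t_j/L)^d)$ patches below it. Its conditional mean is bounded as follows.

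- For $j\le j_0$, (14) at level $j_0$ gives $m_Q\lessapprox n^2\delta^4\ell^d$.
- For $j_0<j<J$, (14) gives $m_Q\lessapprox n^2\delta^4\ell^dt_j^d(R/t_j)^{(r-1)d^*}$. This is a power of $t_j$, so it suffices to check the endpoints. At $t_j=R$ it is at most $n^2\delta^4\ell^d$. At $t_j=L$ it equals $n^2\delta^4L^{2d}(\ell/L)^{d-d^*}\le n^2\delta^4/(MN)$.
- For $j=J$, (12) gives $m_Q\le Cn^2\delta^4/(MN)$.

The logarithmic factors here do not depend on $C_1$. By (10), a large $C_1$ makes every $m_Q\le\log^{-2}n$, uniformly in $\Phi'$. Lemma 4 and (12) then give $\chi^2\le2\log^{-2}n$. This proves Proposition 1. ∎

## 6 Proof of Theorem 3

**Upper bound.** Section 6 of [1] shows that $\mathbb E\,d_{\mathcal F_{\mathrm{NN}}}(\hat p_n,p)\lessapprox n^{-r/(2r+d)}$ for the empirical distribution $\hat p_n$. By Markov's inequality, thresholding the empirical NN IPM attains this separation up to logarithms.

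Since network outputs lie in $[-1,1]$, the NN IPM is at most the $L^1$ distance. By (6), Step (I) attains $n^{-2\alpha/(4\alpha+d)}$ in that distance. Use the better of the two tests.

**Lower bound.** Put $\bar\alpha=\max\{\alpha,r/2\}$, so that $\varepsilon_n^{\mathrm{NN}}=n^{-2\bar\alpha/(4\bar\alpha+d)}$. Run the construction of Section 5 with projection smoothness $2$ and
$$h=\ell=n^{-2/(4\bar\alpha+d)}\log^4n,\qquad \delta_0=n^{-1/2}\ell^{-d/4}.$$
Then $\delta_0\le\ell^\alpha$ and $n^2\delta_0^4=\ell^{-d}=M^2$, so Case A applies. By (11), some $f$ with $C^2$ norm at most $C\log^3n$ satisfies
$$\Big|\int\cos(2\pi f/h)\,\mathrm d(p-\nu)\Big|\ge c\delta.$$

We use the approximation theorem of [17], also stated in Section 6 of [1]. It approximates any function in $\mathcal H^2$ uniformly within $\epsilon$ by a ReLU network with bounded weights, depth $O(\log(1/\epsilon))$, width $O(\epsilon^{-d/2})$ and $O(\epsilon^{-d/2}\log(1/\epsilon))$ nonzero parameters.

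Apply it to $f/(C\log^3n)$ with $\epsilon=n^{-2/(2r+d)}$. The network fits the size constraints and determines $f/h$ within $O(1/\log n)$.

The $m$-fold iterate $S_m$ of the tent map on $[0,1]$ satisfies $\cos(\pi S_m(t))=\cos(2^m\pi t)$. Append an absolute value, a rescaling, $O(\log n)$ tent maps and a fixed piecewise linear approximation of the cosine. This gives a member of $\mathcal F_{\mathrm{NN}}$ within any prescribed constant of $\cos(2\pi f/h)$.

The $L^1$ distance between $p$ and $\nu$ is at most $C\delta$, and the class is closed under negation. Hence $d_{\mathcal F_{\mathrm{NN}}}(p,\nu)\ge c\delta\gtrapprox\varepsilon_n^{\mathrm{NN}}$. The $\chi^2$ bound of Proposition 1 finishes the proof. ∎

## 7 Conclusion and Additional Discussions

We determined the polynomial order of the minimax separation for Wasserstein testing with a learned Hölder projection. The projection dimension affects the rate only between $d/r$ and $d-d/r$, and this window is empty for $r\le2$. Without the count of near-critical values in Lemma 3, the proof would give the exponent $d/d_k$ in place of $\gamma_k$. Inside the window that exponent is strictly smaller.

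**Limitations.** The powers of $\log n$ are not determined. The test uses an atlas and searches over exponentially many projections, and we do not know whether a polynomial-time test attains (1). The results give the worst-case cost of each projection dimension. They do not identify the most distinguishable dimension of [1] for a single known pair $(p,q)$.
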